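\documentclass[journal]{IAENGtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Inference of total functional transducers from an informant with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{empty}
\thispagestyle{empty}

\begin{abstract}
This paper gives an algorithm that infers total functional transducers, over at least two input letters, from polynomial time and data when some of the data are wrong. The target may be ambiguous and need not preserve prefixes. The algorithm is told a bound $k$ on the number of wrong outputs. Every target has a characteristic set of inputs, polynomial in its size and in $k$. From any sample that contains these inputs and has at most $k$ errors, the algorithm builds a functional transducer that is correct on every input outside the sample. Given also a bound on the size of the target, it achieves this with high probability under independent noise of any known rate below one half. The characteristic set includes a word that encodes a candidate machine, which the algorithm must tell apart from arbitrary forgeries. For unambiguous targets and $k$ errors, a second algorithm needs no such word; it returns a polynomial-time program rather than a transducer.
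\end{abstract}

\begin{IAENGkeywords}
functional transducers, characteristic samples, noisy informant, nondeterminism, grammatical inference
\end{IAENGkeywords}

\IAENGpeerreviewmaketitle

\section{Introduction}

\IAENGPARstart{I}{nference} from polynomial time and data \cite{Gold,Higuera} is well understood for deterministic machines, through RPNI \cite{RPNI} and OSTIA \cite{OSTIA}. Less is known under nondeterminism. Semi-deterministic transducers can be learned with translation queries \cite{Beros}. Boiret, Lemay and Niehren \cite{BLN} learn all rational functions, with bounds measured by a canonical subsequential transducer with look-ahead rather than by an arbitrary nondeterministic transducer. Mendoza-Drosik \cite{Source}, whose result is our starting point, infers total functional transducers that are locally prefix-preserving. His convergence argument uses all inputs of length up to twice the number of states, and these are exponentially many. All of these results assume that every example is correct.

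Errors have been studied in other settings. Angluin, Kri\c{k}is, Sloan and Tur\'an \cite{AKST} allow wrong answers to membership queries, but equivalence queries remain truthful. Ron and Rubinfeld \cite{RR} learn deterministic automata from queries with persistent random noise, approximately and under the uniform distribution. In Stephan's noisy informant \cite{Stephan}, every correct example occurs infinitely often. In this paper there are no queries, and an error is never retracted.

We strengthen the result of \cite{Source} in three ways. Local preservation of prefixes is dropped, the data become polynomial in the size of any total functional transducer for the target, and the informant may be wrong. Its errors do not spread to a single unseen input.

The proof borrows several tools: fractional rectangle covers \cite{KKN}, sparse strategies obtained by sampling \cite{LY}, a referee who compares two competing certificates \cite{RS}, and fingerprints modulo primes \cite{KR}. Its main ingredient is a way of choosing between two transducers, one of which is the target, without reading any output from the sample.

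\section{Assumptions}

The alphabets $\Sigma$ and $\Gamma$ are fixed, and $|\Sigma|\ge2$. A transducer has finitely many states, some initial and some final. Each transition reads one letter and writes a word over $\Gamma$. Each final state writes a last word. The transducer $A$ is \emph{functional} if every input $w$ has at most one output $A(w)$, \emph{total} if every input has an output, and \emph{unambiguous} if every input has at most one accepting path. Functionality is decidable in polynomial time \cite{Squaring}.

The size $|A|$ is the length of a binary description. We take it to bound both the number of states and the length of each word written, so $|A(w)|\le|A|(|w|+1)$. A \emph{conflict} of two functional transducers is an input on which both are defined and their outputs differ. For $y\in\Gamma^*$, let $y[i]$ be the $i$-th letter of $y$, or a new symbol $\$$ if $i>|y|$.

A \emph{sample} $S$ assigns a label $S(w)\in\Gamma^*$ to each word of a finite set $Y$ of inputs. Its total length is $\|S\|$. An \emph{error} with respect to the target $T$ is an input $w\in Y$ with $S(w)\ne T(w)$. The size of a set of words is its cardinality plus the sum of their lengths.

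\begin{theorem}\label{main}
There is a deterministic algorithm that, given a sample $S$ and a number $k$, returns a functional transducer $H$ in time polynomial in $\|S\|+k$, with the following property. For every total functional transducer $T$ and every $k$, there is a set $X\subseteq\Sigma^*$ of size polynomial in $|T|+k$ such that, whenever $Y\supseteq X$ and $S$ has at most $k$ errors,
\begin{equation}\label{goal}
H(w)=\begin{cases}S(w)&\text{if }w\in Y,\\ T(w)&\text{if }w\notin Y.\end{cases}
\end{equation}
\end{theorem}

The errors and the additional inputs may be chosen by an adversary who knows $T$, $X$ and the algorithm. The algorithm needs no bound on $|T|$. For $k=0$, the theorem is identification from polynomial time and data in the sense of \cite{Higuera}.

We also allow a constant rate of errors. Labels have \emph{noise rate at most $\eta$} if the labels of different inputs are independent and $\Pr[S(w)[i]\ne T(w)[i]]\le\eta$ for all $w\in Y$ and $i\ge1$. This covers replacing a whole output with probability $\eta$. It also covers replacing each letter with probability $\eta$, which leaves almost every long output wrong.

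\begin{theorem}\label{random}
There is a deterministic algorithm that receives $S$, $n$, $k$ and rationals $\lambda,\delta\in(0,1/2)$, and runs in time polynomial in the length of its input, $n$, $k$ and $1/\lambda$, with the following property. Every total functional $T$ with $|T|\le n$ has a set $X$ of size polynomial in $n$, $k$, $1/\lambda$ and $\log(1/\delta)$ for which the following holds. Fix any finite $Y\supseteq X$, label it with noise rate at most $1/2-\lambda$, and then let an adversary change up to $k$ labels. With probability at least $1-\delta$, the algorithm returns a functional transducer satisfying \eqref{goal}.
\end{theorem}

In both theorems, one word of $X$ encodes $T$ together with certificates. The model permits this, but it also permits the adversary to add codes of any other machines \cite{GM,Higuera}, so no code can be trusted. We do not claim that these sets $X$ can be computed in polynomial time. For unambiguous transducers, which include those of \cite{Source}, codes can be avoided. Here the target may also be partial: as in \cite{Source}, we write $T(w)=\#$ outside its domain and allow $\#$ as a label.

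\begin{theorem}\label{plain}
For unambiguous, possibly partial targets, Theorem~\ref{main} holds with $H$ a polynomial-time program in place of a transducer. The algorithm interprets no input as a code, and $X$ can be computed in time polynomial in $|T|+k$.
\end{theorem}

Four features of Theorem~\ref{main} are unavoidable. Write $X(T,k)$ for the characteristic set of any algorithm with such a guarantee.
\begin{enumerate}
\item \emph{The sample itself cannot always be corrected.} Let $T$ and $T'$ differ on exactly one input. Labelling $X(T,1)\cup X(T',1)$ by $T$ gives a legal sample for both.
\item \emph{The data must grow with $k$.} Let $T$ and $T'$ compute different constant functions. If $X(T,k)\cup X(T',k)$ had at most $2k$ words, labelling half of them by each machine would give a legal sample for both.
\item \emph{A bound $k$ must be supplied.} Suppose it is not. Let $T$ always write $\epsilon$. For $|z|=s^2$, let $T_z$ write one letter on $z\Sigma^s$ and $\epsilon$ elsewhere. Put $k=|\Sigma|^s$. For large $s$, the polynomial set $X(T,k)$ is disjoint from some $z\Sigma^s$, and $X(T_z,0)$ does not contain all of $z\Sigma^s$. Their union, labelled by $T_z$, is legal for both targets and misses a conflict.
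\item \emph{Totality cannot simply be replaced by labels $\#$.} A union of cycles of size polynomial in $s$ accepts exactly the words whose length is not a positive multiple of the product of the first $s$ primes. For large $s$, no word of length polynomial in $s$ separates it from $\Sigma^*$. Compare \cite{Higuera}.
\end{enumerate}

\section{Initialization}

The algorithm has a parameter $m$. For Theorem~\ref{main} we take $m=2k$. For Theorem~\ref{random} we take
\[
m=\left\lceil 2k/\lambda+2\lambda^{-2}\bigl(n+1+\lceil\log_2(1/\delta)\rceil\bigr)\right\rceil .
\]

Transducers will be compared on one part of $\Sigma^*$ and at one output position at a time. Let $\val(w)$ be the value of $w$ in base $|\Sigma|$. A \emph{piece} is a set
\[
D(\ell,p,j)=\{w\in\Sigma^\ell:\val(w)\equiv j \pmod p\}.
\]
Two distinct words of length $\ell$ share a piece for at most $\ell|\Sigma|$ primes $p$, because each such prime divides a positive integer smaller than $|\Sigma|^\ell$.

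Put $L_N=(2m+4)N^2$. A \emph{task of level $N$} is a tuple $\tau=(\ell,p,j,i)$ in which $\ell\le L_N$, the number $p$ is one of the first $mL_N|\Sigma|+1$ primes, $0\le j<p$, and $1\le i\le N(\ell+1)+1$. For a functional $A$ and $w\in\Sigma^\ell$, let
\[
A_\tau(w)=\begin{cases}A(w)[i]&\text{if }w\in D(\ell,p,j),\\ *&\text{otherwise.}\end{cases}
\]
In the first case the value is undefined if $A(w)$ is. We call the values \emph{colours}. A \emph{$\tau$-conflict} of $A$ and $B$ is a word on which $A_\tau$ and $B_\tau$ are defined and differ.

For each $t\le\ell$, a partial function $g$ on $\Sigma^\ell$ is a matrix with rows $u\in\Sigma^{\ell-t}$, columns $v\in\Sigma^t$ and entries $g(uv)$. A rectangle $U\times V$ is \emph{monochromatic} if $g$ is defined and constant on it. A \emph{chain} of colour $b$ and length $h$ is a sequence $(u_1,v_1),\dots,(u_h,v_h)$ with
\[
g(u_av_a)\ne b,\qquad g(u_av_{a'})=b\quad(a'<a),
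\]
all these entries being defined. The words $u_av_{a'}$ with $a'\le a$ are the \emph{words of the chain}. Define
\[
R(N,\tau)=p\bigl(N(i+1)(|\Gamma|+1)+1\bigr).
\]

\begin{lemma}\label{cover}
Let $A$ be functional with $|A|\le N$. For every $t$, the defined entries of $A_\tau$ are covered by at most $R(N,\tau)$ monochromatic rectangles, and no chain is longer than $R(N,\tau)$.
\end{lemma}

\begin{proof}
Fix the residue of $\val(u)$ modulo $p$. Whether $uv$ lies in the piece then depends only on $v$. The columns for which it does not give one rectangle of colour $*$.

Among the other columns, take one rectangle for each state $q$, each $d\in\{0,\dots,i\}$ and each $b\in\Gamma\cup\{\$\}$. If $d<i$, its rows have a path from an initial state to $q$ that writes exactly $d$ letters, and its columns have an accepting path from $q$ whose output $y$ satisfies $y[i-d]=b$. If $d=i$, its rows have a path from an initial state to $q$ that writes at least $i$ letters, the $i$-th being $b$, and its columns have any accepting path from $q$. Functionality makes these rectangles monochromatic, and they cover all defined entries.

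If $(u_a,v_a)$ and $(u_{a'},v_{a'})$ with $a'<a$ lay in one rectangle, then $A_\tau(u_av_{a'})=A_\tau(u_av_a)\ne b$. So the members of a chain lie in different rectangles.
\end{proof}

A \emph{sketch} consists of a colour $b$, a list $I$ of rows, a list $J$ of columns, and a list of pairs that is claimed to be a chain. A \emph{record} for $(N,\tau,c)$, where $c\in\Sigma^t$, consists of a positive integer $q$, a list of sketches, and a \emph{test set} $E\subseteq\Sigma^{\ell-t}\times\Sigma^t$. Its claimed chains must have length at most $R(N,\tau)$. Its \emph{price} is
\[
\frac1q\sum_{\text{sketches}}\bigl(R(N,\tau)+2-\text{length of the chain}\bigr).
\]
A \emph{candidate} is a transducer with a finite table of records. The size of a candidate is the size of its transducer alone. Fix an encoding of candidates by words over $\Sigma$ in which all lists are written out in full and which can be parsed in polynomial time.

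The algorithm starts by parsing each input of the sample. It keeps the candidates whose transducers are functional and defined on all of $Y$. It then uses the labels as a filter.

For Theorem~\ref{main}, it discards each candidate that disagrees with $S$ on more than $k$ inputs.

For Theorem~\ref{random}, it first discards the candidates larger than $n$. For every remaining pair $A,B$ with at least $m$ conflicts in $Y$, it takes the first $m$ of these in length-lexicographic order. Such a conflict $w$ votes for $B$ if $S(w)[i]=B(w)[i]$ at the least $i$ with $A(w)[i]\ne B(w)[i]$. It then discards, simultaneously, each $A$ against which some $B$ gets more than $m/2$ votes.

Let $\mathcal A$ be the resulting set of candidates.

\section{Inference algorithm}

The central procedure is a \emph{referee}. It receives a level $N$, a task $\tau$ of that level, and two candidates that have a $\tau$-conflict. The colour of a word is \emph{known} if at least one candidate defines it and the word is not a $\tau$-conflict.

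Order words of equal length lexicographically, starting from the last letter. Thus $v<c$ implies $xv<uc$ whenever $|v|=|c|$ and $|x|=|u|$. The referee finds the least $\tau$-conflict $w$. For $t=0,\dots,\ell-1$, it writes $w=uc$ with $|c|=t$ and examines both records for $(N,\tau,c)$.

A sketch belonging to candidate $P$ describes the rectangle $\hat U\times\hat V$, where
\begin{align*}
\hat U&=\{x:P_\tau(xy)=b\text{ for all }y\in J\},\\
\hat V&=\{y:P_\tau(xy)=b\text{ for all }x\in I\}.
\end{align*}
Let $E$ be the test set of the opponent of $P$, taken to be empty if the opponent's record is missing or malformed. The record of $P$ is \emph{valid} if it is present and well formed and passes three checks.
\begin{enumerate}
\item In each sketch, the chain's columns belong to $\hat V$ and are at most $c$. The words of the chain have known colours, which make it a chain of colour $b$.
\item Every entry of $E$ lies in $\hat U\times\hat V$ for at least $q$ sketches.
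\item In each sketch, no word $xy$ has a known colour other than $b$, where $x\in\hat U$ is a row occurring in $E$, and $y\in\hat V$ is a column occurring in $E$, a column of the chain, or $c$.
\end{enumerate}
If exactly one record is valid, its owner wins. If neither is valid, the referee stops without a winner.

Suppose both are valid. A sketch of $P$ is \emph{extendable} if $b=P_\tau(w)$, $c\in\hat V$, and for every column $v$ of its chain we have $v<c$ and $uv$ has known colour $b$. The pair $(u,c)$ would lengthen such a chain if $P$ were wrong about $w$. The \emph{reduced price} of a record is its price minus $1/q$ for each extendable sketch. A candidate \emph{qualifies} if its reduced price is less than the opponent's price minus $1/2$. If exactly one candidate qualifies, it wins. Otherwise the referee moves to the next $t$. If no $t$ is left, there is no winner.

The algorithm now \emph{eliminates} a candidate $A\in\mathcal A$ if there are $B\in\mathcal A$ and a task $\tau$ of level $N=|A|$ such that
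\begin{enumerate}
\item $A$ and $B$ have a $\tau$-conflict, but none in $Y$, and
\item the referee, run on $N,\tau,A,B$, declares $B$ the winner.
\end{enumerate}
All of these tests use the original set $\mathcal A$.

Finally, the algorithm restricts each surviving transducer to $\Sigma^*\setminus Y$ and sorts the survivors by their original sizes. It takes the longest initial segment of this list whose union is functional. The hypothesis $H$ is that union together with a transducer for the finite function $S$.

The running time is polynomial in $\|S\|+m$. There are polynomially many candidates and tasks, and every check concerns explicitly listed words. The $\tau$-conflicts are accepted by an automaton of polynomial size, which runs both transducers and stores the input length, the residue, both output lengths up to $i$, and both $i$-th letters. Its least word can be found one letter at a time.

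\section{Proof of learning in the limit}

Let $T$ be total and functional. Until the proof of Theorem~\ref{random}, $n$ denotes $|T|$, and ``polynomial'' means polynomial in $n+m$. We first construct the characteristic set. We then show that the referee favours the target, and that elimination removes every harmful candidate.

Fix a level $N\le n$ and a task $\tau$ of that level. Put $g=T_\tau$, $R=R(N,\tau)$ and $r=R(n,\tau)$. We define a set $X_{N,\tau}$ of inputs. If $g$ has a chain of length $R+1$ for some $t$, we call $(N,\tau)$ \emph{overfull} and let $X_{N,\tau}$ consist of the words of one such chain. By Lemma~\ref{cover}, this never happens for $N=n$.

Suppose $(N,\tau)$ is not overfull, and fix $t$. A \emph{block} is a maximal nonempty monochromatic rectangle of $g$. Fix a cover by at most $r$ monochromatic rectangles, and let $U\times V$ be a block of colour $b$. A column lies outside $V$ exactly when it belongs to a covering rectangle of another colour whose rows meet $U$. Hence there are at most $(|\Gamma|+2)2^r$ blocks. Choosing one row of $U$ from each such rectangle gives a list $I$ of at most $r$ rows with
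\[
V=\{y:g(xy)=b\text{ for all }x\in I\}.
\]
In the same way, a list $J$ of at most $r$ columns determines $U$. So $T$ can describe every block exactly by a short sketch.

For a block $K$ and a column $c$, let $h(K,c)$ be the greatest length of a chain that has the colour of $K$ and uses only columns of $K$ that are at most $c$. Define
\[
\Phi(c)=\min\sum_K x_K\bigl(R+2-h(K,c)\bigr),
\]
where the minimum is over $x_K\ge0$ with $\sum_{K\ni e}x_K\ge1$ for every entry $e$. Define $h^-(K,c)$ and $\Phi^-(c)$ in the same way, using columns smaller than $c$.

Both potentials lie in $[1,r(R+2)]$, and $\Phi(c)\le\Phi^-(c)$. If $c'$ is the successor of $c$, then $\Phi^-(c')=\Phi(c)$. Call $c$ \emph{heavy} if $\Phi^-(c)-\Phi(c)>1/8$, and \emph{light} otherwise. The differences telescope, so at most $8r(R+2)$ columns of each length are heavy. A word of length at most $\ell$ is \emph{prepared} if it is empty or has the form $\sigma c$ with $\sigma\in\Sigma$ and $c$ heavy. There are polynomially many prepared words.

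\begin{lemma}\label{sparse}
Give the blocks costs in $[1,R+2]$, and let $\Psi$ be the least cost of a fractional cover of all entries.
\begin{enumerate}
\item There are a list of polynomially many blocks, with repetitions allowed, and an integer $q\ge1$ such that every entry lies in at least $q$ members and the total cost is at most $q(\Psi+1/16)$.
\item There is a set $E$ of polynomially many entries such that every fractional cover of $E$ by blocks costs at least $\Psi-1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1\le\Psi\le r(R+2)$. Put $\theta=1/(64\Psi)$.

Let $x$ be an optimal cover and $\mu=\sum_Kx_K\in[1,\Psi]$. Draw $M$ blocks independently with probabilities $x_K/\mu$. Apply Hoeffding's inequality and a union bound over the $|\Sigma|^\ell$ entries. For a polynomial $M$, with positive probability, every entry is covered at least $M(1-\theta)/\mu$ times and the total cost is at most $M(\Psi+\theta)/\mu$. Take $q=\lceil M(1-\theta)/\mu\rceil$. The first claim follows from
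\[
(\Psi+\theta)/(1-\theta)\le\Psi+4\theta\Psi=\Psi+1/16.
\]

By linear programming duality, there are nonnegative weights on the entries, of total $\Psi$, such that no block weighs more than its cost. Draw $M$ entries independently in proportion to these weights, and give each draw weight $\Psi/M$. Apply Hoeffding's inequality and a union bound over the blocks. For a polynomial $M$, with positive probability, no block's new weight exceeds its cost by more than $\theta$. Costs are at least $1$, so division by $1+\theta$ gives a feasible dual solution supported on the drawn entries. Its value is $\Psi/(1+\theta)\ge\Psi-1/16$.
\end{proof}

For each prepared $c$ with $|c|<\ell$ we form the \emph{true record}. If $c$ is heavy, apply the first part of Lemma~\ref{sparse} to the costs $R+2-h(K,c)$. If $c$ is light, apply it to the costs $R+2-h^-(K,c)$. Describe each listed block by a sketch whose chain attains $h(K,c)$ or $h^-(K,c)$, respectively. In either case,
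\begin{equation}\label{upper}
\text{true price}\le\Phi(c)+3/16.
\end{equation}
The test set $E$ comes from the second part of the lemma, always applied to the costs $R+2-h(K,c)$.

The set $X_{N,\tau}$ consists of the prepared words of length $\ell$ and, for each true record, the following words:
\begin{enumerate}
\item the words of its chains;
\item all $xy$ in which $x$ is a row occurring in $E$, and $y$ is $c$ or a column occurring in $E$.
\end{enumerate}
The \emph{true candidate} is $T$ with all of its true records, for all $N\le n$ and all tasks $\tau$ of level $N$ such that $(N,\tau)$ is not overfull. Its code has polynomial length.

Tasks concern only short inputs. For long ones we use a variant of the classical pumping argument for functionality \cite{Schutz}.

\begin{lemma}\label{pump}
Let $A$ and $B$ be functional, and put $s=|A||B|$. If they have a conflict of length at least $s$, then for every $j\ge1$ they have $j$ conflicts with lengths between $s$ and $(j+3)s$.
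\end{lemma}

\begin{proof}
Let $w$ be a shortest conflict of length at least $s$, and fix an accepting path in each machine. We calculate in the free group over $\Gamma$.

Suppose $|w|\ge3s$. The pair of paths has a common loop within the first $s$ letters and another within the next $s$. Cut $w$ after $s$ letters. Let $\alpha_1,\alpha_0$ be the outputs of $A$ before the cut, with and without the first loop. Let $\beta_1,\beta_0$ be its outputs after the cut, with and without the second. Use primes for $B$. Deleting one or both loops leaves a word of length at least $s$, which is not a conflict. Hence $(\alpha'_a)^{-1}\alpha_a=\beta'_b\beta_b^{-1}$ for $(a,b)=(1,0),(0,0),(0,1)$. The same equation follows for $(1,1)$, so $w$ is not a conflict. This contradiction shows that $|w|<3s$.

Now repeat one common loop, of length between $1$ and $s$, exactly $e$ times. The outputs are $\alpha\mu^e\beta$ and $\alpha'(\mu')^e\beta'$. If they agree for two values of $e$, then $\alpha\mu\alpha^{-1}$ and $\alpha'\mu'(\alpha')^{-1}$ have equal $d$-th powers for some $d\ge1$. Roots in a free group are unique, so these two elements are equal. The outputs then agree for every $e$, which is false for $e=1$. Thus at least $j$ of the values $e=1,\dots,j+1$ give conflicts.
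\end{proof}

For $N\le n$, let $\mathcal C_N$ be the set of functional transducers of size $N$ that have at most $m$ conflicts with $T$ of length at most $L_N$. Two members of $\mathcal C_N$ have no conflict with each other of length at least $N^2$. Otherwise Lemma~\ref{pump} would give them $2m+1$ conflicts of length at most $L_N$. Since $T$ is total, each of these would be a conflict of one of them with $T$.

Let $W_N$ be the set of words of length at least $N^2$ on which some member of $\mathcal C_N$ conflicts with $T$. By the last paragraph, \emph{every} member that is defined on a word of $W_N$ conflicts with $T$ there. Let $X_N$ consist of $m+1$ shortest words of $W_N$, or of all of $W_N$ if it has fewer. These words have length at most $(m+4)nN$. Indeed, either all words of $W_N$ are shorter than $nN$, or Lemma~\ref{pump} supplies $m+1$ words of $W_N$ within that bound.

The characteristic set $X$ consists of the code of the true candidate, all the sets $X_{N,\tau}$, and all the sets $X_N$. Its size is polynomial.

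\begin{lemma}\label{referee}
Let $N\le n$, and let $\tau$ be a task of level $N$ such that $(N,\tau)$ is not overfull. Let $B$ be a functional candidate that has a $\tau$-conflict with $T$, but none in $X_{N,\tau}$. Then the true candidate wins against $B$.
\end{lemma}

\begin{proof}
Every known colour agrees with $g$. All words of $X_{N,\tau}$ have known colours, and so do all words smaller than the least $\tau$-conflict $w$.

The word $w$ is not prepared, because it is not in $X_{N,\tau}$. It therefore has a light proper suffix. Let $t_0$ be the least length of such a suffix. All suffixes of length at most $t_0$ are prepared. Consider a round $t\le t_0$ that the referee reaches, with $w=uc$.

The true record is valid. Its chains have known colours, its sketches describe blocks, and these blocks cover every entry at least $q$ times. If the record of $B$ is invalid, we are done. Otherwise we claim that
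\begin{equation}\label{lower}
\text{reduced price of }B\ge\Phi(c)-1/16.
\end{equation}

Take a sketch of $B$, and let $U_0\times V_0$ be the rectangle inspected by the third check. Its rows occur in the true test set $E$. Each of its entries has a known colour: the column either occurs in $E$ or equals $c$, which puts the word in $X_{N,\tau}$, or it is smaller than $c$, which makes the word smaller than $w$. So $g$ equals $b$ on $U_0\times V_0$.

If this rectangle is empty, the sketch covers no entry of $E$, and its contribution to the reduced price is positive. Otherwise extend the rectangle to a block $K$. By the first check, the sketch's chain is a chain of $g$ whose columns belong to $K$ and are at most $c$. If the sketch is extendable, then $c$ is a column of $K$ and $g(uc)\ne B_\tau(w)=b$, so appending $(u,c)$ gives a longer chain of the same kind. In both cases the sketch contributes at least $(R+2-h(K,c))/q_B$ to the reduced price, where $q_B$ is the integer in the record of $B$.

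Give weight $1/q_B$ to the block obtained from each sketch. By the second check, this is a fractional cover of $E$. The choice of $E$ now proves \eqref{lower}.

By \eqref{upper} and \eqref{lower}, the reduced price of $B$ is at least the true price minus $1/4$. So $B$ does not qualify in any round up to $t_0$.

Suppose round $t_0$ is reached with both records valid. Here $c$ is light, so all true chains use columns smaller than $c$. At least $q$ of the listed blocks contain $(u,c)$, where $q$ is the integer in the true record. Each of them has colour $g(w)$. For every column $v$ of its chain, the word $uv<w$ has that known colour. These sketches are therefore extendable, and the true reduced price is at most $\Phi(c)-13/16$. By \eqref{lower}, the price of $B$ is at least $\Phi(c)-1/16$. The true candidate qualifies and wins.
\end{proof}

\begin{lemma}\label{sieve}
Suppose that $Y\supseteq X$, that $\mathcal A$ contains the true candidate, and that every member of $\mathcal A$ has at most $m$ conflicts with $T$ in $Y$. Then $H$ satisfies \eqref{goal}.
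\end{lemma}

\begin{proof}
The true candidate is tested for elimination only at level $n$, where no task is overfull. By Lemma~\ref{referee}, it survives.

Let $A$ be a survivor of size $N\le n$. We show that $A$ has no conflict $w\notin Y$ with $T$. There are two cases.
\begin{enumerate}
\item Suppose $|w|=\ell\le L_N$. At most $mL_N|\Sigma|$ primes put $w$ in the same piece as one of the conflicts in $Y$. Choose a prime $p$ of level $N$ that does not, and let $j=\val(w)\bmod p$. Let $i$ be least with $A(w)[i]\ne T(w)[i]$. Then $i\le|A(w)|+1\le N(\ell+1)+1$, so $\tau=(\ell,p,j,i)$ is a task of level $N$. The word $w$ is a $\tau$-conflict, and there is none in $Y$.

Since $A$ is defined on $Y$, the functions $A_\tau$ and $T_\tau$ agree on $X_{N,\tau}$. If $(N,\tau)$ were overfull, $A_\tau$ would have a chain longer than Lemma~\ref{cover} allows. So Lemma~\ref{referee} applies and $A$ is eliminated, a contradiction.

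\item Suppose $|w|>L_N$. By the first case, all conflicts of length at most $L_N$ lie in $Y$. Hence $A\in\mathcal C_N$ and $w\in W_N$. As $A$ is defined on $X_N\subseteq Y$, every word of $X_N$ is a conflict of $A$ with $T$. So $X_N$ has at most $m$ words, which means that $X_N=W_N$. Then $w\in Y$, again a contradiction.
\end{enumerate}

The union of the survivors of size at most $n$, restricted to $\Sigma^*\setminus Y$, thus computes exactly $T$ on that set. The initial segment chosen by the algorithm contains all these survivors. Its union is functional and $T$ is total, so the remaining members add nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The true candidate passes the filter. Any candidate that passes disagrees with $S$ at most $k$ times, so it has at most $2k=m$ conflicts with $T$ in $Y$. Apply Lemma~\ref{sieve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}]
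Now $n$ is the given bound on $|T|$. Fix a functional $B$ of size at most $n$ that has at least $m$ conflicts with $T$ in $Y$. The $m$ voting words and the positions inspected do not depend on the labels. By Hoeffding's inequality, the noise spoils at least $(1-\lambda)m/2$ of the inspected letters with probability at most $e^{-\lambda^2m/2}$.

There are fewer than $2^{n+1}$ such transducers $B$. With probability at least $1-\delta$, this event occurs for none of them. The adversary spoils at most $k\le\lambda m/2$ further letters. So $T$ gets more than half of the votes against each such $B$. The true candidate is kept, and every candidate with at least $m$ conflicts with $T$ in $Y$ is discarded. Apply Lemma~\ref{sieve}.
\end{proof}

Learning in the limit follows. Consider an informant that eventually lists every input, always with the same label, and is wrong on at most $k$ inputs. Recompute the hypothesis only when it fails on an example. Once $X$ and all the errors have appeared, any new hypothesis agrees with the entire informant and is kept forever. An older hypothesis either does so too or is eventually replaced. The hypotheses therefore converge to a single functional transducer, which differs from $T$ only where the informant is wrong.

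\section{Inference without codes}

We now prove Theorem~\ref{plain}. A \emph{series of dimension $d$} is a map
\[
h(\sigma_1\cdots\sigma_\ell)=\alpha M_{\sigma_1}\cdots M_{\sigma_\ell}\beta
\]
given by rational $d\times d$ matrices and vectors $\alpha,\beta$. Sums of series and their restrictions to languages of deterministic automata are again series. These operations and equality tests take polynomial time, as does finding words whose forward or backward vectors form a basis \cite{Tzeng}.

We will use one elementary fact. The vectors $\alpha M_u$ with $|u|\ge a$ are spanned by those with $a\le|u|<a+d$. To see this, add lengths one at a time: once the span fails to grow, it is invariant under every $M_\sigma$. Likewise, the vectors $M_v\beta$ with $|v|<d$ span all backward vectors.

Regard the letters of $\Gamma$ as nonzero digits in base $|\Gamma|+1$. Represent an output $y$ by the number with digits $1y$, and represent $\#$ by $0$. Appending a fixed word acts linearly on the pair (number, $1$). An unambiguous $T$ has at most one accepting path on each input, so summing over paths shows that its represented outputs form a series $h$ of dimension $d\le2|T|$.

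\emph{Pieces.} Beimel et al.\ \cite{BBBKV} give a deterministic algorithm that learns a series exactly from value queries and equivalence queries. Its time is polynomial in the dimension and in the lengths of the counterexamples and answers. For a piece $D=D(\ell,p,j)$, we simulate it on the series $h\cdot1_D$, following \cite{GM}. This series has dimension at most $dp(\ell+1)$.

A value query is answered from $S$ inside $D$ and by $0$ outside. An equivalence query is answered by the least input in $Y\cap D$ whose label contradicts the hypothesis. If there is none, we return the hypothesis restricted to $D$. The simulation fails if a label is missing or if it exceeds a fixed polynomial time bound in $\|S\|+\ell+p$.

To \emph{prepare} $D$, run this simulation with all of $D$ correctly labelled, and put every word of $D$ that is queried or returned into $X$. We also put a word of length $|T|$ into $X$, so that a suitable time bound never stops this run. If $D$ is prepared and contains no error, the simulation on $S$ repeats this run exactly and returns $h\cdot1_D$.

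The algorithm tries the guesses $r=1,\dots,2\|S\|$ for $d$. For a guess $r$, put $L=2r(2k+1)$. It runs the simulation on all pieces with $\ell\le L$, where $p$ is $1$ or one of the first $2kL|\Sigma|+1$ primes. We prepare all the pieces used for $r\le d$.

\emph{Short inputs.} For $w\notin Y$ with $|w|\le L$, each prime gives a value through the piece that contains $w$. The hypothesis takes the majority. At most $kL|\Sigma|$ of these pieces contain an error, so the majority is correct whenever $r\le d$.

\emph{Long inputs.} Split the lengths below $L$ into $2k+1$ windows $[a,a+2r)$. For each window, let $G$ be the sum of the series learned for its lengths with $p=1$. In the matrix $G(uv)$ with $a\le|u|<a+r$ and $|v|<r$, find a largest nonsingular submatrix $F=G(I,J)$ by a fixed procedure using forward and backward bases. Put $F_\sigma=(G(u\sigma v))_{u\in I,v\in J}$. The window's \emph{extrapolation} is the series that maps $u\sigma_1\cdots\sigma_s$, with $|u|=a$, to
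\[
G(u,J)\,F^{-1}F_{\sigma_1}\cdots F^{-1}F_{\sigma_s}\,F^{-1}G(I,\epsilon).
\]
It is zero if $F$ is empty. Only values within the window are used.

For $r\le d$, the extrapolation of a window without errors depends only on $T$, $r$ and $a$. Call this series the \emph{clean} extrapolation. For $r=d$, the spanning fact shows that $F$ has the rank of the whole matrix $h(uv)$ with $|u|\ge a$. Hence $h(uv)=h(u,J)F^{-1}h(I,v)$ on that matrix. By induction on $s$, the clean extrapolation then equals $h$ on all words of length at least $a$.

A guess is \emph{accepted} if $k+1$ windows give the same series on the words longer than $L$, and this series contradicts at most $k$ labels of such words. The hypothesis uses the first accepted guess. It copies $S$ on $Y$, takes the majority on other short inputs, and evaluates this series on other long inputs. At most $k$ windows contain errors, so the guess $d$ would be accepted. Any accepted series for $r\le d$ agrees on long words with a clean extrapolation.

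For each $r\le d$ and each clean extrapolation, put into $X$ the first $2k+1$ words longer than $L$, in length-lexicographic order, on which it differs from $h$. If there are fewer, put in all of them. These words lie in the support of a series of polynomial dimension $d'$, namely the difference restricted to long words. By the spanning fact, a support that has a word of length at least $a$ has one with length in $[a,a+d')$. So the chosen words have length at most $(2k+1)d'$.

An accepted series differs from $h$ on at most $2k$ long inputs of $Y$. All of its long differences from $h$ therefore belong to $X$, and \eqref{goal} holds. Each word of $X$ can be found in polynomial time, either by running the simulation or by extending a word one letter at a time with zero tests on series. This proves Theorem~\ref{plain}.

\section{Conclusions}

Over at least two input letters, total functional transducers can be inferred from polynomial time and data with no restriction on prefixes or ambiguity. This remains true outside the sample when a known number of examples may be wrong. With $k=0$ it covers the total functions learned by OSTIA and by \cite{Source}, and, with two possible outputs, the languages learned by RPNI.

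Labels affect the choice of candidates only through the initial filter. Lemma~\ref{sieve} therefore applies to any other kind of noise for which a filter can keep the target and discard the machines that have many conflicts with it in the sample.

The polynomials have high degree, and we make no claim of practical efficiency. We leave open whether codes can be avoided for ambiguous transducers in the presence of errors, and whether Theorem~\ref{random} holds without a given bound on the size of the target.

\begin{thebibliography}{99}

\bibitem{Gold} E. M. Gold, ``Complexity of automaton identification from given data,'' \emph{Information and Control}, vol. 37, 1978.

\bibitem{Higuera} C. de la Higuera, ``Characteristic sets for polynomial grammatical inference,'' \emph{Machine Learning}, vol. 27, 1997.

\bibitem{RPNI} J. Oncina and P. Garc\'ia, ``Inferring regular languages in polynomial updated time,'' in \emph{Pattern Recognition and Image Analysis}, World Scientific, 1992.

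\bibitem{OSTIA} J. Oncina, P. Garc\'ia and E. Vidal, ``Learning subsequential transducers for pattern recognition interpretation tasks,'' \emph{IEEE Trans. Pattern Analysis and Machine Intelligence}, vol. 15, 1993.

\bibitem{Beros} A. Beros and C. de la Higuera, ``A canonical semi-deterministic transducer,'' in \emph{Proc. ICGI}, PMLR vol. 34, 2014.

\bibitem{BLN} A. Boiret, A. Lemay and J. Niehren, ``Learning rational functions,'' in \emph{Developments in Language Theory}, 2012.

\bibitem{Source} A. Mendoza-Drosik, ``Nondeterministic functional transducer inference algorithm,'' arXiv:2011.05710, 2020.

\bibitem{AKST} D. Angluin, M. Kri\c{k}is, R. H. Sloan and G. Tur\'an, ``Malicious omissions and errors in answers to membership queries,'' \emph{Machine Learning}, vol. 28, 1997.

\bibitem{RR} D. Ron and R. Rubinfeld, ``Learning fallible deterministic finite automata,'' \emph{Machine Learning}, vol. 18, 1995.

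\bibitem{Stephan} F. Stephan, ``Noisy inference and oracles,'' \emph{Theoretical Computer Science}, vol. 185, 1997.

\bibitem{KKN} M. Karchmer, E. Kushilevitz and N. Nisan, ``Fractional covers and communication complexity,'' \emph{SIAM J. Discrete Mathematics}, vol. 8, 1995.

\bibitem{LY} R. J. Lipton and N. E. Young, ``Simple strategies for large zero-sum games with applications to complexity theory,'' in \emph{Proc. STOC}, 1994.

\bibitem{RS} A. Russell and R. Sundaram, ``Symmetric alternation captures BPP,'' \emph{Computational Complexity}, vol. 7, 1998.

\bibitem{KR} R. M. Karp and M. O. Rabin, ``Efficient randomized pattern-matching algorithms,'' \emph{IBM J. Research and Development}, vol. 31, 1987.

\bibitem{Squaring} M.-P. B\'eal, O. Carton, C. Prieur and J. Sakarovitch, ``Squaring transducers: an efficient procedure for deciding functionality and sequentiality,'' \emph{Theoretical Computer Science}, vol. 292, 2003.

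\bibitem{GM} S. A. Goldman and H. D. Mathias, ``Teaching a smarter learner,'' \emph{J. Computer and System Sciences}, vol. 52, 1996.

\bibitem{Schutz} M. P. Sch\"utzenberger, ``Sur les relations rationnelles,'' in \emph{Automata Theory and Formal Languages}, LNCS vol. 33, 1975.

\bibitem{Tzeng} W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM J. Computing}, vol. 21, 1992.

\bibitem{BBBKV} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio, ``Learning functions represented as multiplicity automata,'' \emph{J. ACM}, vol. 47, 2000.

\end{thebibliography}

\end{document}
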